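# A Covering Threshold and a Cubic Delay Law for Data Gathering by Large Fleets of Mobile Collectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ mobile collectors that gather messages arriving as a uniform Poisson process in a square of area $A$. The collectors have speed $v$ and range $r$, stop in order to receive, and do not interfere with each other. For a fixed fleet, the optimal delay is known to grow as $1/(1-\rho)$ with the load $\rho$. We ask how much of this growth remains when the fleet and the region grow together. Let $\theta=m\pi r^2/A$, let $\theta_c=2\pi/\sqrt{27}$ be the density of the thinnest covering of the plane by equal disks, and let $\eta=(1-\theta/\theta_c)^+$. For $\rho\ge 1/2$ and $\theta$ in a compact subset of $(0,\infty)$, we show that the optimal delay is $\Theta\big(\frac{1/m+\eta^3}{1-\rho}+\log\frac1{1-\rho}\big)$, uniformly in $m$. The delay of a very large fleet is therefore logarithmic exactly when $\theta\ge\theta_c$. When $m\to\infty$, $\rho\to1$ and $\eta\downarrow0$, in this order, the optimal delay is asymptotic to $\frac{r\eta^3}{2v(1-\rho)}$. This constant is attained by a hexagonal formation that drifts slowly as a whole.

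## I. Introduction

A mobile receiver can gather data from a region much larger than its radio range, but the time it spends traveling is lost to reception. Çelik and Modiano [5], [6] studied this tradeoff as a dynamic vehicle routing problem. They showed that a positive range gives a delay of order $1/(1-\rho)$ at load $\rho$. In the Dynamic Traveling Repairman Problem of Bertsimas and van Ryzin [2], [3], where vehicles must visit the demands, the order is $1/(1-\rho)^2$.

These results concern a fixed number $m$ of collectors. A network is usually enlarged by adding area and collectors together, so that the *coverage density* $\theta=m\pi r^2/A$ stays constant. The bounds in [5] then separate. The upper bound remains of order $1/(1-\rho)$. The travel term of the lower bound applies only to policies that partition the region, and it vanishes for $\theta\ge4/9$, leaving a term of order $1/(m(1-\rho))$. In this paper we ask: *how dense must a large fleet be to escape the $1/(1-\rho)$ delay, and what is the cost of falling slightly short of that density?*

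The closest later work known to us is by Cachon, Cetin and Yu [4]. They determine the order of the optimal delay of a single vehicle as a function of both range and load. Like theirs, our lower bound on the cost of travel compares the distance that can be traveled with the area that can be reached. They use the area of a tube around the path. That estimate ignores overlaps between collectors, and it gives no information once $\theta\ge1$.

Overlaps are the subject of covering theory. Kershner [9] proved that equal disks cannot cover the plane at a density below $\theta_c=2\pi/\sqrt{27}\approx1.209$. Fejes Tóth [8] bounded the area that stationary disks leave uncovered. We extend the classical triangle counting argument of this theory to moving disks. Coverage by randomly placed moving sensors is studied in [10].

Another related line of work concerns load balancing. Tsitsiklis and Xu [11] obtained delay of order $\log\frac1{1-\rho}$ in a large system with a central server that can help every queue. Here a collector can help only its neighbors. We coordinate this help with the hierarchical flow method of Bansal and Feldheim [1], which is related to the Haar function strategy of [7]. We weight the flows so that the resulting estimate is independent of $m$.

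Our first contribution is the order of the optimal delay $T_m^*$ for every fleet size. Let $\eta=(1-\theta/\theta_c)^+$ be the *coverage deficit*. For non-interfering collectors with fixed range, speed and reception time, for $\rho\in[1/2,1)$, and for $\theta$ bounded away from $0$ and $\infty$, we prove
$$T_m^*=\Theta\Big(\frac1{m(1-\rho)}+\frac{\eta^3}{1-\rho}+\log\frac1{1-\rho}\Big).\tag{1}$$
Our second contribution is the exact cost of a small deficit in a large fleet:
$$\lim_{\eta\downarrow0}\ \lim_{\rho\uparrow1}\ \lim_{m\to\infty}\ \frac{(1-\rho)\,T_m^*}{\eta^3}=\frac r{2v}.\tag{2}$$
Each inner limit may be read as an upper or a lower limit. Both results optimize over all non-anticipating policies. They imply that partitioning the region among the collectors, conjectured in [5] to be optimal at high load, loses an unbounded factor for large fleets near $\theta_c$.

Section II gives the model. Section III proves the lower bounds, and Section IV constructs policies that match them. Two lemmas are proved in the appendices.

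## II. Model

We use the multiple collector model of [5]. Messages arrive as a Poisson process of rate $\lambda$, at independent uniform locations in a square $\mathcal R$ of area $A$. Each of $m$ collectors moves at speed at most $v$. To receive a message, a collector stands still within distance $r$ of it for time $s$. A collector receives one message at a time, and different collectors do not interfere. The load is $\rho=\lambda s/m$, and we write $\epsilon=1-\rho$.

The system starts empty. A policy may be centralized and randomized, and it knows all past arrivals but no future ones. Whether collectors may leave $\mathcal R$ is immaterial, since projection onto $\mathcal R$ increases neither path lengths nor distances to messages.

Let $N(t)$ be the number of messages present at time $t$. Following Little's law, we define the delay of a policy by
$$T=\frac1\lambda\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[N(t')]\,dt',$$
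and let $T_m^*$ be its infimum over all policies.

We choose units in which $r=s=1$. Then $\lambda=\rho m$ and $T\ge1$. Let $h=3\sqrt3/2$ be the area of a regular hexagon inscribed in a unit disk, so that $\theta/\theta_c=mh/A$.

Throughout, $\rho\in[1/2,1)$ and $\theta\in[\theta_0,\theta_1]$, where $0<\theta_0<\theta_c<\theta_1$ are fixed. The positive constants $c,C$, and those implied by $O$ and $\Theta$, depend only on $v,\theta_0,\theta_1$ and any indicated subscripts.

## III. Lower Bounds on Delay

Fix a policy with $T<\infty$. There are times $t_n\to\infty$ at which $\mathbb E[N(t_n)]$ stays bounded. In $[0,t_n]$ the collectors therefore spend an expected total time of at most $\epsilon mt_n+o(t_n)$ not receiving.

We observe the system at an independent time $t$, uniform on $[\sqrt{t_n},\,t_n-\sqrt{t_n}]$. The following facts hold up to errors that vanish as $n\to\infty$ with all other parameters fixed. We omit these errors.

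- **(F1)** $\mathbb E[N(t)]\le\lambda T$.
- **(F2)** For fixed $a$, the expected total time spent not receiving in $[t-a,t]$, or in $[t,t+a]$, is at most $\epsilon ma$. In particular, the expected total distance traveled in either window is at most $v\epsilon ma$.

### A. Delay Due to Random Arrivals

**Theorem 1.** *We have $T_m^*\ge\frac1{2m\epsilon}$ and $T_m^*\ge c\log\frac1\epsilon$.*

*Proof.* The first bound is the usual comparison with a system without travel, as in [5]. The unfinished work is at most $N(t)$. It is at least the unfinished work of a single server of speed $m$, whose steady state mean is $\rho/(2\epsilon)$. Dividing by $\lambda$ gives the bound.

For the second bound, tile the plane with square blocks of side $1+v$. Let $B^+$ be the union of a block $B$ and its eight neighbors. At time $t$, let $k_B$ be the number of collectors in $B$ and $Q_B$ the number of messages in $B^+$. Call $B$ *poor* if $Q_B\le18Tk_B$. Since $\sum_BQ_B\le9N(t)$, (F1) shows that poor blocks contain at least $m/2$ collectors on average.

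Put $a=36T+3$. Suppose a collector starts in $B$ and spends less than one unit of $[t,t+a]$ not receiving. Then it can reach only messages in $B^+$, and it completes at least $36T$ of them. Given the past, no message arrives in $B^+$ during this window with probability at least $e^{-Ca}$. If this happens and $B$ is poor, at least half of its collectors spend a unit of time not receiving. By (F2),
$$\epsilon ma\ge\tfrac14me^{-Ca}.$$
Hence $a\ge c\log(1/\epsilon)$, and $a\le39T$ completes the proof. ∎

Thus a collector that is almost never idle needs a reserve of nearby messages to last through gaps in the local arrivals.

### B. Delay Due to Travel

**Theorem 2.** *For every $\delta\in(0,1)$ and every $m\ge1$,*
$$T_m^*\ge\frac{\min\{(1-\delta)\eta^3,\ c_\delta\eta^2\}}{2v\epsilon}-C_\delta\log\frac1\epsilon.\tag{3}$$

*Proof.* The claim is trivial for $\eta<\epsilon$, so assume $\eta\ge\epsilon$. We may also assume $\delta\le1/10$, and it suffices to obtain $1-O(\delta)$ in place of $1-\delta$. We identify opposite sides of $\mathcal R$ to form a torus, which can only decrease distances. The following lemma limits how quickly moving disks can close the holes between them.

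**Lemma 1.** *Consider $m$ paths of total length $L$ on a square torus of area $A\ge mh$. Let $U$ be the area at distance more than $1$ from all the paths. Let $U_0$ be the area at distance more than $1$ from all their starting points. For every $\delta\in(0,1)$ there is $K_\delta\ge1$, depending only on $\delta$, such that*
$$\sqrt{\frac UA}\ \ge\ (1-\delta)\Big(1-\frac{mh}A\Big)-\Big(\frac23+\delta\Big)\frac{hL}A-K_\delta\frac{U_0}A .$$
*Moreover, $U\ge U_0-2L$.*

*Proof.* See Appendix A. ∎

Put $\xi=\delta\eta$. Let $f(y)$ be the expected fraction of the torus that stays farther than $1+3\xi$ from every collector throughout $[t-y/(v\epsilon),\,t]$. By (F2), the paths in this window have expected total length at most $my$.

Apply Lemma 1 to these paths, run backward from time $t$, with lengths measured in units of $1+3\xi$. The deficit becomes $1-(1-\eta)(1+3\xi)^2\ge\eta-7\xi>0$. Taking expectations and using Jensen's inequality, we obtain
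$$\sqrt{f(y)}\ge(1-\delta)(\eta-7\xi)-\big(\tfrac23+\delta\big)(1+3\xi)\,y-K_\delta f(0),\tag{4}$$
$$f(y)\ge f(0)-2y.\tag{5}$$

Next we convert uncovered area into waiting messages. This needs care, because the policy may arrange for the uncovered set to avoid the messages.

Fix $0<\zeta\le\xi$ and an integer $J\ge1$, and put $d=\zeta/(v\epsilon)$. Let $G$ be a square grid on the torus with spacing in $[\xi/2,\xi]$. For $S\subseteq G$, let $D_S$ be the set of points farther than $1+2\xi$ from $S$.

For $1\le j\le J$, sample the paths in $[t-jd,t]$ at arc length intervals $\xi$, and round the samples to $G$. This gives a random set $S_j$ with
$$\mathbb E|S_j|\le m(1+j),\qquad \mathbb E[\mathrm{area}(D_{S_j})]\ge Af(j\zeta).$$
Every point of these paths is within $2\xi$ of $S_j$. Hence no point of $D_{S_j}$ is in range during $[t-jd,t]$.

Let $Z_j(S)$ count the arrivals in $D_S$ during $(t-jd,\,t-(j-1)d]$. Then $N(t)\ge\sum_jZ_j(S_j)$. For deterministic $S$, the variable $Z_j(S)$ is Poisson with mean $\mu(S)=\lambda d\,\mathrm{area}(D_S)/A$. Therefore
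$$\mathbb E\sum_{S\subseteq G}\xi^{2|S|}\exp\big((1-e^{-\delta})\mu(S)-\delta Z_j(S)\big)=(1+\xi^2)^{|G|}\le e^{4A}.$$
Keeping only the term $S=S_j$ and applying Jensen's inequality gives
$$\mathbb E[Z_j(S_j)]\ge(1-\delta)\lambda d\,f(j\zeta)-\frac1\delta\Big(4A+2m(1+j)\log\frac1\xi\Big).$$
We sum over $j$ and use (F1) to get
$$T\ge\frac{1-\delta}{v\epsilon}\,\zeta\sum_{j=1}^Jf(j\zeta)-\frac{CJ^2}\delta\log\frac1\xi.\tag{6}$$

If $f(0)>\xi/K_\delta$, take $J=1$ and $\zeta=\xi/(4K_\delta)$. By (5), $\zeta f(\zeta)\ge\delta^2\eta^2/(8K_\delta^2)$.

Otherwise take $\zeta=\xi$ and $J=\lceil2/\delta\rceil$. By (4), $\sqrt{f(y)}\ge(1-C\delta)\eta-\frac23y$ for $y\le J\xi$. Consequently
$$\xi\sum_{j=1}^Jf(j\xi)\ge\int_\xi^{2\eta}\Big[\big((1-C\delta)\eta-\tfrac23y\big)^+\Big]^2dy=(1-O(\delta))\frac{\eta^3}2 .$$
Since $\xi\ge\delta\epsilon$, (6) gives (3) in both cases. ∎

The two cases describe two ways of placing the deficit. A fleet that leaves an area fraction of order $\eta$ uncovered pays at least order $\eta^2/\epsilon$. A fleet that spreads out evenly leaves a fraction of order $\eta^2$ uncovered, in holes of width of order $\eta$. Crossing such a hole takes time of order $\eta/\epsilon$, which explains the cube.

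## IV. Collector Policies

Our policies assign messages to collectors according to deterministic reference paths. A busy collector falls behind its reference path and later catches up. We first analyze this mechanism and then give two choices of paths.

### A. Sharing the Load Between Neighbors

Consider a $p\times q$ grid graph with $n=pq$ nodes and $1/2\le p/q\le2$. Messages are *posted* to its nodes and edges in independent Poisson streams with deterministic, possibly time-varying, intensities. We assume that, for some $K\ge1$,
$$\text{node intensities are at most }K,\qquad\text{edge intensities lie in }[1/K,K].\tag{7}$$
A message posted to a node is assigned to that node. A message posted to an edge must be assigned at once to one of its ends.

Let $N_i(t)$ be the number of messages assigned to node $i$ by time $t$. Let $\Lambda_i(t)$ be the mean that $N_i(t)$ would have if the ends were chosen by fair coins. Put $X_i=N_i-\Lambda_i$ and $\bar X=\frac1n\sum_iX_i$.

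**Lemma 2.** *There is a non-anticipating assignment rule for which $\mathbb E\exp(c_K|X_i(t)-\bar X(t)|)\le4$ for all $i$ and $t$.*

*Proof.* See Appendix B. ∎

A *plan* gives each node $i$ a team of $k_i\ge1$ collectors, a number $P_i\ge0$, and a deterministic reference path $z_i(t)$ of speed at most $w_i\in(0,v)$. It also specifies where and when each message is posted, as a deterministic function of its arrival time and location. A message is never posted before it arrives. By the mapping theorem for Poisson processes, the postings form independent Poisson streams.

We require (7) and the following two conditions, for some $\sigma\in(0,1/2]$ and some functions $g_i$.

- **(P1)** A message posted at time $t$ to node $i$, or to an edge at $i$, is within range of $z_i(t')$ for some $t'\in[t,t+P_i]$.
- **(P2)** For all $0\le t'\le t$,
$$\Lambda_i(t)-\Lambda_i(t')\le k_i(1-w_i/v-\sigma)(t-t')+g_i(t).$$

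**Lemma 3.** *Every such plan can be carried out so that the number $Q_i(t)$ of messages assigned to node $i$ and not yet fully received satisfies*
$$\mathbb E[Q_i(t)]\le g_i(t)+k_i(P_i+2)+C_K\Big(\log\frac1\sigma+\frac1{n\sigma}\Big).$$

*Proof.* Assign messages to nodes by Lemma 2, and to the members of each team in rotation. Label each assigned message with the first time $t'$ given by (P1).

Each collector keeps a clock $\tau(t)\le t$, with $\tau(0)=0$, and stands at $z_i(\tau(t))$. When the clock shows the label of one of its messages, the collector stops the clock and receives that message. At other times the clock runs at rate $v/w_i$ if $\tau(t)<t$, and at rate $1$ if $\tau(t)=t$. The speed limit is respected. No label is missed, since a label is never earlier than its assignment.

Fix a collector and a time $t$. Let $t_0\le t$ be the last time at which $\tau(t_0)=t_0$. During $(t_0,t]$ the clock runs for at most $(w_i/v)(t-t_0)$ time units. The collector therefore completes at least $(1-w_i/v)(t-t_0)-1$ receptions. Every message that it holds at time $t_0$ or later was assigned no earlier than $t_0-P_i$. In any interval it is given at most a fraction $1/k_i$ of its team's messages, plus one. Summing over the team and using (P2), we obtain
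$$Q_i(t)\le g_i(t)+k_i(P_i+2)+\sup_{t'\le t}\{X_i(t)-X_i(t')-\sigma(t-t')\},$$
where the processes are zero at negative times.

Since $N_i$ is nondecreasing and $\Lambda_i'\le3K$, restricting $t'$ to the values $t-j$, $j=0,1,\dots$, changes the supremum by at most $3K+1$. Write $X_i=Y_i+\bar X$, and give half of the drift $\sigma$ to each part. By Lemma 2 and Jensen's inequality,
$$\mathbb E\sup_j\Big\{Y_i(t)-Y_i(t-j)-\frac{\sigma j}2\Big\}\le\mathbb E|Y_i(t)|+\frac1{c_K}\log\sum_{j\ge0}4e^{-c_K\sigma j/2}\le C_K\log\frac1\sigma .$$

The sequence $n(\bar X(t)-\bar X(t-j))$ does not depend on the assignments. It has independent centered Poisson increments of variance at most $3Kn$. Hence
$$\exp\Big(\frac{n\sigma}{6K}\Big(\bar X(t)-\bar X(t-j)-\frac{\sigma j}2\Big)\Big)$$
is a supermartingale in $j$. By the maximal inequality, the supremum for $\bar X$ has mean at most $6K/(n\sigma)$. ∎

Both policies below use a honeycomb of regular hexagons with circumradius $R\in(1,1.01]$ and centers
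$$\Big(\sqrt3R\big(j+\tfrac12\mathbf 1_{\{k\text{ odd}\}}\big),\ \tfrac32Rk\Big),\qquad(j,k)\in\mathbb Z^2.$$
Each hexagon has area $hR^2$ and two vertical sides. Adjacent grid nodes $(j,k)$ correspond to hexagons with a common side. The *zone* of a grid edge is the disk of radius $1/20$ about the midpoint of that side. The zone lies half in each hexagon and within distance $0.93$ of both centers. A message that arrives in a zone is posted immediately to its edge.

For $\varrho\in[2-R,1]$, the circle of radius $\varrho$ about a center crosses the sides of its hexagon at distance
$$b(\varrho)=\tfrac12R-\sqrt{\varrho^2-\tfrac34R^2}=O(R-1)\tag{8}$$
from the vertices. Cutting off the six corners at these points leaves a polygon inscribed in the circle. The removed area is $h\,b(\varrho)^2$, and it is disjoint from the zones.

### B. Anchored Honeycomb Policy

In this policy the honeycomb is fixed. Interior collectors move on small circles, and teams with a lighter load patrol the boundary of $\mathcal R$.

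**Theorem 3.** *For every $m\ge1$,*
$$T_m^*\le C\Big(\frac1{m\epsilon}+\frac{\eta^3}\epsilon+\log\frac1\epsilon\Big).$$

*Proof.* If $\theta>\theta_c$, we reduce the range until $\theta=\theta_c$. Restoring the units changes $v$ by a bounded factor. We may thus assume $A/m=h/(1-\eta)$. Let $m_0$ be a large constant.

Suppose first that $m<m_0$ or $\eta>1/100$, so that a bound $O(1/\epsilon)$ suffices. Using $\lfloor\sqrt m\rfloor$ strips with nearly equal numbers of pieces, cut $\mathcal R$ into $m$ rectangles of equal area and bounded diameter. In each rectangle use a one-node plan that posts messages on arrival. Its reference path repeats, at speed $v\epsilon/2$, a tour of bounded length that passes within range of every point. Lemma 3 with $\sigma=\epsilon/2$, $g=0$ and $P=O(1/\epsilon)$ gives the bound.

Now let $m\ge m_0$ and $\eta\le1/100$. Put
$$\beta=\min\{\epsilon/4,\ m^{-1/2}\},\qquad hR^2=(1+\beta)A/m,\qquad\sigma=\epsilon/4 .$$
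Then $1<R\le1.01$ and $R-1=O(\eta+\beta)$.

Translate the honeycomb and choose $p,q$ so that the hexagons with $0\le j\le p+1$ and $0\le k\le q+1$ lie in $\mathcal R$ and leave out only a frame of bounded width. The grid is $\{1,\dots,p\}\times\{1,\dots,q\}$. For every $(j,k)\in\mathbb Z^2$, give the part of hexagon $(j,k)$ inside $\mathcal R$ to the grid node nearest to $(j,k)$. The resulting *territory* of an interior node is its own hexagon. The territory of a boundary node has bounded diameter. It contains the node's own hexagon and a full hexagon whose index is outside the grid.

*Interior nodes.* Each of the $n_0=(p-2)(q-2)$ interior nodes has one collector. Its reference point moves at speed $v\epsilon/4$ on the circle of radius $R-1$ about the center. The period is $t_*=O((R-1)/\epsilon)$.

Points within $2-R$ of the center, including the adjacent zones, are always in range. Messages there are posted on arrival. Any other message in the hexagon is posted when the reference point next crosses the ray from the center through that message. Its distance from the reference point is then at most $R-(R-1)=1$. Thus (P1) holds with $P_i=0$. These delayed postings have intensity at most $\pi R^2\lambda/A$.

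By (8) with $\varrho=2-R$, the mean number of unposted messages in the hexagon is always at most
$$M=O\big((R-1)^2t_*\big)=O(1+\eta^3/\epsilon).$$
The arrival rate in the hexagon is $\rho(1+\beta)\le1-\epsilon/2$. Hence (P2) holds with $g_i=M$.

*Boundary nodes.* There remain $m_b=m-n_0$ collectors, and the boundary territories have total area
$$A_b=\frac Am(m_b-n_0\beta).$$
Since $A_b=\Theta(\sqrt m)$ and $n_0\beta\le\sqrt m$, we have $m_b=\Theta(\sqrt m)$. The area per remaining collector is
$$a_b=\frac{A_b}{m_b}=(1-\omega)\frac Am,\qquad\text{where }\ \omega=\frac{n_0\beta}{m_b}=\Theta(\beta\sqrt m).$$

Go once around the boundary. Each node passes to its successor a piece of territory of area less than $a_b$, chosen so that the area it retains is an integer multiple $k_ia_b$. Since $a_b\le hR^2$, this piece can be taken from a hexagon outside the grid, away from all zones. The last node passes nothing, because the total area is $m_ba_b$. The territories still have bounded diameter, with $k_i\ge1$ and $\sum_ik_i=m_b$.

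Give boundary node $i$ a team of $k_i$ collectors, and post the messages in its territory on arrival. Its reference path repeats a tour of bounded length that passes within range of its whole territory and its adjacent zones. Its speed is $w_i=v\rho\omega$, so (P1) holds with $P_i=O(1/\omega)$. Also,
$$\Lambda_i'=k_i\rho(1-\omega)=k_i(1-w_i/v-\epsilon),$$
so (P2) holds with $g_i=0$. The boundary contribution in Lemma 3 is
$$\sum_ik_iP_i=O(m_b/\omega)=O(1/\beta)=O(1/\epsilon+\sqrt m).$$

Condition (7) holds with a constant $K$, because $\lambda/A=\Theta(1)$. Adding the unposted messages to the bounds of Lemma 3 gives, for every $t$,
$$\mathbb E[N(t)]\le C\Big(\frac{m\eta^3}\epsilon+\frac1\epsilon+m\log\frac1\epsilon\Big).$$
Dividing by $\lambda\ge m/2$ proves the theorem. ∎

### C. Drifting Honeycomb Policy

The proof of Lemma 1 suggests how to obtain the best constant. Its estimate of the effect of travel is tight when every collector moves in a straight line toward one of its six holes. All collectors can do this at once if the honeycomb moves rigidly.

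**Theorem 4.** *For fixed $\rho$ and fixed $\eta\in(0,1/100]$,*
$$\limsup_{m\to\infty}T_m^*\le(1+C\eta)\frac{\eta^3}{2v\epsilon}+C\log\frac1\epsilon .$$

*Proof.* Put
$$\sigma=\epsilon^2/100,\qquad hR^2=(1+\sigma)A/m,\qquad w=v(\epsilon-3\sigma),\qquad b=b(1).$$
Then $1<R\le1.01$, and (8) gives $b=\eta+O(\eta^2+\epsilon^2)$. The arrival rate per hexagon is
$$\rho_0=\rho(1+\sigma)\le1-w/v-2\sigma.\tag{9}$$

The honeycomb and its zones move vertically at speed $w$, reversing direction every $\Pi$ time units. We will choose $\Pi$ large and independent of $m$. Take a rectangular array of hexagons that covers $\mathcal R$ at all times. As $m\to\infty$, it needs $n=(1+o(1))m/(1+\sigma)$ hexagons, so eventually $n\le m$. Each has one collector, whose reference point is its moving center. The other collectors are unused.

To make all nodes alike, the policy generates dummy arrivals around $\mathcal R$ with the same intensity as the real ones. A collector serves a dummy message by waiting for one time unit.

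At each vertex of the honeycomb, the three corners cut off in (8) form an equilateral triangle. It has circumradius $b$ and a vertical altitude of length $3b/2$. Apart from arrivals in zones, a message is posted at the first time it is not in the interior of such a triangle. It is posted to the hexagon that contains it at that time. Dummy messages posted outside the array are discarded. Thus (P1) holds with $P_i=0$.

Let $t_*=3b/(2w)$ and take $\Pi\ge2t_*$. Every message is then posted within $2t_*$ of its arrival. Unposted messages have spatial intensity at most $2t_*\lambda/A$. They reach a given node at speed at most $w$, across six segments of length $\sqrt3b$. Hence (7) holds with a constant $K$.

Let $M(t)$ be the mean number of unposted messages per hexagon. It is always at most $M_1=2\rho_0t_*$. By periodicity of the honeycomb,
$$\Lambda_i(t)=\rho_0t-M(t).$$
A triangle shifted along its altitude by $wa$, with $a\le t_*$, overlaps its original position in a similar triangle of ratio $1-a/t_*$. By convexity, this overlap is the set of points that stay inside throughout the shift. Therefore, once time $t_*$ has passed since the start or the last reversal, $M(t)$ equals
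$$M_0=\rho_0\frac{b^2}{R^2}\int_0^{t_*}\Big(1-\frac a{t_*}\Big)^2da=\frac{\rho_0\,b^3}{2wR^2}.$$

By (9), condition (P2) holds at every node with
$$g(t)=\sup_{0\le t'\le t}\{M(t')-M(t)-\sigma(t-t')\}\le M_1 .$$
We have $M(t)=M_0$ and $g(t)=0$, except during the first $t_*+M_1/\sigma$ time units after each multiple of $\Pi$. Choose $\Pi$ so large that the time average of $M+g$ is at most $M_0+1$. Since $n\rho_0/\lambda\to1$ and $n\sigma\to\infty$, Lemma 3 gives
$$\limsup_{m\to\infty}T_m^*\le\frac{b^3}{2wR^2}+C\log\frac1\epsilon .$$
The first term is at most $(1+C\eta)\eta^3/(2v\epsilon)+C$. ∎

### D. Optimal Delay and Comparison with Partitioning

**Theorem 5.** *Fix $r,s,v$ and $0<\theta_0<\theta_c<\theta_1$. Then (1) holds uniformly over $m\ge1$, $\rho\in[1/2,1)$ and $\theta\in[\theta_0,\theta_1]$. The limit (2) also holds.*

*Proof.* Theorem 3 is the upper bound in (1). Theorem 2 with $\delta=1/2$ gives $T_m^*+C\log(1/\epsilon)\ge c\eta^3/\epsilon$. Together with Theorem 1, this gives the lower bound.

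For each $\delta$, the minimum in (3) equals $(1-\delta)\eta^3$ when $\eta$ is small. Theorems 2 and 4 therefore give the limit $1/(2v)$ in our units. In the original units the normalized speed is $vs/r$ and delays are multiplied by $s$, which yields $r/(2v)$. ∎

A network partitioning policy in the sense of [5] gives each collector sole responsibility for a fixed subregion. Let $\rho_j$ be the load of subregion $j$, which must be below $1$ for finite delay. The workload comparison in Theorem 1 and convexity give
$$\lambda T\ge\sum_j\frac{\rho_j}{2(1-\rho_j)}\ge\frac{m\rho}{2\epsilon}.$$
Comparing this with (1) gives the following observation.

**Observation 1.** *Under the assumptions of Theorem 5, the optimal delay $T_m^{\rm part}$ among network partitioning policies satisfies*
$$\liminf_{\rho\uparrow1}\frac{T_m^{\rm part}}{T_m^*}\ge\frac c{1/m+\eta^3}.$$

Partitioning is clearly wasteful when every collector can hear the whole region. Observation 1 shows that the loss is already unbounded when each collector shares only small zones with its neighbors. This remains true slightly below $\theta_c$, where travel cannot be avoided.

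## V. Conclusion

We determined the order of the optimal delay for non-interfering collectors at loads of at least $1/2$ and coverage densities in a compact range, uniformly in the fleet size. In the large fleet limit, the delay changes from order $1/(1-\rho)$ to order $\log\frac1{1-\rho}$ at Kershner's covering density. As the density increases to this threshold, the coefficient of $1/(1-\rho)$ vanishes as $r\eta^3/(2v)$.

We have not determined this coefficient for a fixed positive deficit, or the constant in the logarithmic regime. Our assignment rule also uses counts gathered over large parts of the network. Whether local information suffices for the same delay is a question for future work.

## Appendix A: Proof of Lemma 1

The $\varrho$-neighborhood of a planar path of length $\ell$ has area at most $\pi\varrho^2+2\varrho\ell$. Each path thus adds at most $2\ell$ to the area covered from its starting point, which proves $U\ge U_0-2L$.

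A triangle of circumradius $R$ has area at most $hR^2/2$, with equality only if it is equilateral. By compactness, there is an absolute $c_0>0$ such that every triangle with circumradius at most $1+c_0$ and area at least $h/2-c_0$ has all sides longer than $3/2$.

Let $\gamma<c_0$ be small and positive. Below, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly over all configurations. We lift the configuration periodically to the plane and count objects per period.

*Step 1: Triangulation.* Call the starting points *sites*. As long as some point is farther than $1+\gamma$ from all sites, add it as a site with a path of length zero. This cannot increase $U$. The disks of radius $\gamma$ about the added sites are disjoint and lie in the set measured by $U_0$. The final number of distinct sites is therefore
$$m'\le m+U_0/(\pi\gamma^2).\tag{10}$$

A periodic Delaunay triangulation of the sites has $2m'$ triangles. Each triangle $\Delta$ has circumradius $R_\Delta\le1+\gamma$. Call $\Delta$ *large* if its area exceeds $h/2$, and *small* if its area is below $h/2-c_0$.

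A large triangle has $R_\Delta>1$ and angles $\pi/3+o(1)$. Its area exceeds $h/2$ by at most $h(1+\gamma)(R_\Delta-1)$. If there are $n_s$ small triangles, summing the areas of all triangles gives
$$\sum_{\Delta\text{ large}}(R_\Delta-1)\ge\frac{A-m'h+c_0n_s}{h(1+\gamma)}.\tag{11}$$

*Step 2: Discarding triangles.* Call a path *long* if its length exceeds $100\gamma$, and *short* otherwise. Let $L_{\rm long}$ and $L_{\rm short}$ be the corresponding total lengths. Discard a large triangle if it shares a vertex with a small triangle, or if a long path comes within distance $2$ of its circumcenter. Each discarded triangle reduces the left side of (11) by at most $\gamma$.

At most six large triangles meet at a vertex, so the first rule discards at most $18n_s$ triangles. For small $\gamma$, the term $c_0n_s$ in (11) pays for them.

Large triangles have disjoint interiors and area greater than $1$. Those discarded because of a long path of length $\ell$ lie in its $4$-neighborhood. They cost at most $\gamma(16\pi+8\ell)\le\frac23\ell$, provided $\gamma\le1/100$. Hence
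$$\sum_{\Delta\text{ retained}}(R_\Delta-1)\ge\frac{A-m'h}{h(1+\gamma)}-\frac23L_{\rm long}.\tag{12}$$

*Step 3: The hole in a retained triangle.* Let $\Delta$ be a retained large triangle with vertices $x_1,x_2,x_3$ and circumcenter $x_0$. Put $\nu_j=(x_0-x_j)/R_\Delta$. There are weights $\alpha_j=1/3+o(1)$ with $\sum_j\alpha_j=1$ and $\sum_j\alpha_j\nu_j=0$.

Let $e_j\ge0$ be the maximum of $(x-x_j)\cdot\nu_j$ over all points $x$ of the paths that start at $x_j$. Define
$$D_\Delta=\{z:\ (z-x_j)\cdot\nu_j>1+e_j\ \text{ for }j=1,2,3\},\qquad\iota_\Delta=R_\Delta-1-\sum_j\alpha_je_j .$$
If $\iota_\Delta>0$, then $D_\Delta$ is a triangle with inradius $\iota_\Delta$. It lies within $3\gamma$ of $x_0$, and hence inside $\Delta$.

We claim that $D_\Delta$ is uncovered. By definition, its points are farther than $1$ from the paths that start at $x_1,x_2,x_3$. By Step 2, they are also farther than $1$ from all long paths.

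It remains to consider short paths from other sites. A nearest neighbor of $x_j$ is joined to it by a Delaunay edge, and no triangle at $x_j$ is small. Every other site is therefore farther than $3/2$ from each $x_j$. For small $\gamma$, every point within $3/2$ of $x_0$ is within $1.4$ of some $x_j$. Thus all other sites are farther than $3/2$ from $x_0$. Their short paths stay at distance at least $3/2-103\gamma>1$ from $D_\Delta$, which proves the claim.

A triangle with inradius $\iota$ has area at least $3\sqrt3\,\iota^2=2h\iota^2$. There are at most $2A/h$ large triangles. By the Cauchy–Schwarz inequality,
$$U\ge2h\sum_{\Delta\text{ retained}}(\iota_\Delta^+)^2\ge\frac{h^2}A\Big(\sum_{\Delta\text{ retained}}\iota_\Delta^+\Big)^2.\tag{13}$$

*Step 4: The effect of travel.* Fix a vertex of a retained triangle. All paths that start there are short. Consider the unit vectors $\nu$ from this vertex toward the circumcenters of its retained triangles. Each is within $o(1)$ of the angle bisector of its triangle, so any two form an angle of at least $\pi/3-o(1)$. We claim that every unit vector $u$ satisfies
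$$\sum_\nu(u\cdot\nu)^+\le2+o(1).\tag{14}$$

By compactness, it suffices to prove the bound $2$ when all the angles are at least $\pi/3$. An open half circle then contains at most three of the vectors. The sum of two has length at most $\sqrt3$. The sum of three has squared length at most $3+4\cos\frac\pi3+2\cos\frac{2\pi}3=4$. This proves (14).

The greatest advance of a path in direction $\nu$ is at most the integral of $(u\cdot\nu)^+$ along it, where $u$ is its unit tangent. Integrating (14) and summing over the vertices gives
$$\sum_{\Delta\text{ retained}}\sum_j\alpha_je_j\le\Big(\frac23+o(1)\Big)L_{\rm short}.$$
Combining this with (10), (12) and (13), we obtain
$$\sqrt{\frac UA}\ge\frac{1-mh/A}{1+\gamma}-\Big(\frac23+o(1)\Big)\frac{hL}A-\frac h{\pi\gamma^2}\frac{U_0}A .$$
Choosing $\gamma$ small in terms of $\delta$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

We use orthogonal balancing flows, as in [1]. Split the grid recursively down to single nodes, each time halving the longer side as evenly as possible. Every resulting rectangle has aspect ratio at most $3$. Each child contains between $1/3$ and $2/3$ of its parent's nodes. In particular, $\sum_{B\ni i}|B|^{-1/4}$ is bounded by an absolute constant, where the sum is over the rectangles that contain node $i$.

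For a rectangle $B$ with children $B'$ and $B''$, define
$$\psi_B=\frac{|B''|}{|B|}\mathbf 1_{B'}-\frac{|B'|}{|B|}\mathbf 1_{B''},\qquad Z_B(t)=\langle\psi_B,X(t)\rangle .$$
The vectors $\psi_B$ form an orthogonal basis of the vectors with zero sum. They satisfy $|\psi_B(i)|\le1$ and $\|\psi_B\|^2\ge\frac29|B|$. Therefore
$$|X_i-\bar X|\le\frac92\sum_{B\ni i}\frac{|Z_B|}{|B|}.\tag{15}$$

The vector $\psi_B$ sums to zero along each grid line of $B$ that crosses the cut. Partial sums along these lines define a flow $F_B$ inside $B$ with net inflow $\psi_B(i)$ at node $i$. On every edge, $|F_B|\le2|B|^{1/2}$. At time $t$, put
$$F=-\kappa\sum_B|B|^{-3/4}\,\mathrm{sgn}(Z_B(t-))\,F_B .$$
For a small constant $\kappa\in(0,1)$ depending only on $K$, we have $|F|\le1/(2K)$ on every edge.

A message posted to edge $\{i,j\}$, whose current intensity is $\phi$, is assigned to $j$ with probability $\frac12+F(i\to j)/\phi$. This is a valid probability by (7). The intensity of $N_i$ is then $\Lambda_i'$ plus the net inflow of $F$ at $i$. By orthogonality, $Z_B$ has drift
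$$-\kappa|B|^{-3/4}\|\psi_B\|^2\,\mathrm{sgn}(Z_B).$$
Its jumps have size at most $1$ and total intensity at most $5K|B|$.

Let $a_B=\frac\kappa{63K}|B|^{-3/4}$ and $\Phi=\cosh(a_BZ_B)$. By Taylor's formula and the inequality $|\sinh x|\ge\cosh x-1$, the drift of $\Phi$ is at most
$$-\frac{2\kappa}9|B|^{1/4}a_B(\Phi-1)+7K|B|a_B^2\,\Phi=\frac\kappa9|B|^{1/4}a_B\,(2-\Phi).$$
On bounded time intervals, $|Z_B|$ is dominated by a Poisson variable plus a constant, so we may take expectations. Since $\Phi(0)=1$, it follows that $\mathbb E[\Phi(t)]\le2$. Hence $\mathbb E\,e^{a_B|Z_B(t)|}\le4$ for all $t$.

Finally, (15) gives
$$|X_i-\bar X|\le C_K\sum_{B\ni i}|B|^{-1/4}\,a_B|Z_B| .$$
The weights $|B|^{-1/4}$ have a bounded sum, so convexity of the exponential function proves the lemma. ∎
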